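# One Estimator Asymptotically Attains the Intrinsic Bayes Risk of Every Rotation-Invariant Prior for Gaussian Covariance Matrices with p/n ≤ c < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Bayesian Cramér-Rao bounds give lower estimates of the Bayes risk of covariance estimation in the affine invariant Riemannian distance. This paper determines that risk up to an error $o(p)$, for rotation-invariant priors and $n$ centered real or complex Gaussian samples in dimension $p\le cn$, with $c<1$. We first show that an explicit recursion on the sample eigenvalues recovers the moments of the relative error of any eigenvalue shrinkage rule with bounded shrinkage factors. This yields a polynomial-time estimator that uses no prior. Uniformly over all covariance matrices, its risk exceeds that of the best matrix having the sample eigenvectors by at most $Cp\,n^{-\gamma/\log\log n}$. Up to the same error, it is Bayes for every rotation-invariant prior and minimax on every rotation-invariant parameter set. When $p/n$ has a limit in $(0,1)$ and the population spectral distribution has a limit with compact support in $(0,\infty)$, a singular integral equation characterizes the limiting Bayes risk and the optimal shrinker. For the complex inverse Wishart prior with degrees of freedom proportional to $p$, the maximum a posteriori and minimum mean square error estimators exceed the Bayes risk by a positive fraction.

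## I. Introduction

A performance bound should tell how well a parameter can be estimated, and whether a given estimator is good enough. For a covariance matrix, the natural measure of error is the affine invariant Riemannian distance. Smith [2] derived a Cramér-Rao bound for this distance and found the sample covariance matrix to be biased and inefficient. Bouchard, Renaux, Ginolhac and Breloy [1] carried the Van Trees inequality [3] over to this setting (see also [4]). They evaluated it, with curvature terms neglected, for Gaussian data and an inverse Wishart prior. In their simulations, where $p=5$, the maximum a posteriori (MAP) and minimum mean square error (MMSE) estimators approach the bound as $n$ grows.

This leaves open the regime where $p$ is comparable to $n$, in which prior information has a first-order effect. What is the true intrinsic Bayes risk there? Which estimator attains it when the prior is not conjugate, or is unknown?

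For other losses, such questions are answered by nonlinear shrinkage of the sample eigenvalues, which goes back to Stein [5] and to Ledoit and Péché [6]. The theory covers the Frobenius loss, Stein's loss, the log-Euclidean distance and several others [7]–[10]. It relies on a closed form for the best eigenvalues, and assumes that the spectrum of the covariance matrix stays in a compact subset of $(0,\infty)$.

For the affine invariant distance, the best eigenvalues solve $p$ coupled nonlinear equations. As far as we know, the optimal shrinker has been found only for finite-rank perturbations of the identity [11] (see [12] for the condition number loss). In another direction, the distance between the covariance matrix and a matrix independent of the data can be estimated consistently [13]. Tiomoko, Bouchard, Ginolhac and Couillet [14] proposed to minimize such an estimate by gradient descent. Their iterates depend on the data, so the consistency result no longer applies to them. We follow their strategy, and supply an estimate that remains valid along the iterations.

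Our contributions, all for Gaussian data with $p\le cn$ and $c<1$, are as follows.

- For any bounded, data-dependent rescaling of the sample eigenvalues, we estimate the moments of the relative error along the sample eigenvectors (Theorem 1). No assumption is made on the covariance matrix, and its spectrum is never estimated.
- We construct an estimator whose intrinsic risk is within $o(p)$ of that of an oracle who knows the covariance matrix but must keep the sample eigenvectors (Theorem 2). It attains the Bayes risk of all rotation-invariant priors simultaneously, within $o(p)$, and it reports its own error to the same accuracy.
- When $p/n$ converges in $(0,1)$ and the population spectrum has a compactly supported limit in $(0,\infty)$, we characterize the limiting Bayes risk and the optimal shrinker (Theorem 3). The first-order term of our equation is the Ledoit-Péché formula for the precision matrix.

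Section II relates the Bayes risk to eigenvalue shrinkage. Section III presents the estimator and the main theorem. Section IV gives the limiting risk, revisits the model of [1], and outlines the remaining proofs, which are in the appendices.

*Notations.* We set $\beta=1$ for real data and $\beta=2$ for circular complex data. $\mathcal H_p^{++}$ is the corresponding set of positive definite matrices, and $\mathcal U_p$ is the orthogonal or unitary group. $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $E_{ij}$ denotes a matrix unit, and $\operatorname{diag}(X)$ is the vector of diagonal entries of $X$. A vector is identified with a diagonal matrix when convenient. The positive constants $C,\gamma$ depend only on $c$ and may change from line to line.

## II. Intrinsic Bayes risk and eigenvalue shrinkage

### A. Data model and Bayes risk

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent centered Gaussian vectors with covariance $\Sigma\in\mathcal H_p^{++}$, where $n>p$. Write
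$$S=\frac1n\sum_{\alpha=1}^n\mathbf y_\alpha\mathbf y_\alpha^H=ULU^H,$$
where $L$ is diagonal with entries $l_1,\dots,l_p$, and put $x_i=\log l_i$. The affine invariant distance and the Bayes risk of a prior $\pi$ are
$$d_{\rm AI}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F,\qquad \mathcal B(\pi)=\inf_{\tilde\Sigma}\mathbb E\,d_{\rm AI}^2(\Sigma,\tilde\Sigma).$$
The infimum runs over all estimators.

The space $\mathcal H_p^{++}$ is complete, simply connected and nonpositively curved. In such a space, a distribution with a finite second moment has a unique barycenter and satisfies the variance inequality [15]. Since $\mathbb E\,d^2_{\rm AI}(\Sigma,S)<\infty$, this applies to the posterior. The Bayes estimator $\Sigma^\pi$ is its barycenter, and every estimator satisfies
$$\mathbb E\,d^2_{\rm AI}(\Sigma,\tilde\Sigma)\ge\mathcal B(\pi)+\mathbb E\,d^2_{\rm AI}(\Sigma^\pi,\tilde\Sigma).\tag{1}$$

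### B. The shrinkage oracle

For $h\in\mathbb R^p$, define
$$\Sigma_h=ULe^hU^H,\qquad Y=L^{1/2}U^H\Sigma^{-1}UL^{1/2},\qquad X_h=e^{h/2}Ye^{h/2}.$$
The matrix $X_h$ has the eigenvalues of $\Sigma^{-1}\Sigma_h$. Hence
$$\Phi(h):=\tfrac12d^2_{\rm AI}(\Sigma,\Sigma_h)=\tfrac12\|\log X_h\|_F^2.$$
We call a prior or a parameter set *rotation-invariant* if it is preserved by $\Sigma\mapsto V\Sigma V^H$ for all $V\in\mathcal U_p$.

**Lemma 1.** *We have $\nabla\Phi(h)=\operatorname{diag}(\log X_h)$ and*
$$I\preceq\nabla^2\Phi(h)\preceq(1+\|\log X_h\|)I.$$
*The unique minimizer $h^\circ$ of $\Phi$ satisfies $|h_i^\circ|\le\|\log Y\|$. For every rotation-invariant prior,*
$$\mathcal B(\pi)\ge\mathbb E\,d^2_{\rm AI}(\Sigma,\Sigma_{h^\circ}).\tag{2}$$

*Proof.* In a direction $w$, the derivative of $X_h$ is $(wX_h+X_hw)/2$, so that of $\Phi$ is $\operatorname{Tr}(w\log X_h)$. Let $\lambda_a$ be the eigenvalues of $X_h$, and let $w_{ab}$ be the entries of $w$ in its eigenbasis. The second derivative of $\Phi$ is
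$$\sum_{a,b}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\,\frac{\lambda_a+\lambda_b}2\,|w_{ab}|^2.$$
Each coefficient equals $s\coth s$ with $s=\frac12\log(\lambda_a/\lambda_b)$, and $1\le s\coth s\le1+|s|$.

Operator monotonicity of the logarithm gives $\|\log X_h-h\|\le\|\log Y\|$. Since $\operatorname{diag}(\log X_{h^\circ})=0$, the bound on $h^\circ$ follows.

Under a rotation-invariant prior, the posterior is preserved by conjugation with $UJU^H$ for every diagonal sign matrix $J$. So is its barycenter, which is therefore of the form $\Sigma_h$. This proves (2). ∎

## III. An estimator that attains the intrinsic Bayes risk

### A. Hypotheses

**Assumption 1.** The data follow the model of Section II-A, with $n\ge64$ and $p\le cn$ for a fixed $c\in(0,1)$.

No bound is placed on the eigenvalues or the condition number of $\Sigma$.

**Assumption 2.** The prior is rotation-invariant.

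This assumption is used only in the Bayesian statements. The prior needs no density, moments or finite Fisher information. If instead $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ has an invariant law for a known $\Sigma_0$, as in [1], one first whitens the data by $\Sigma_0^{-1/2}$. This leaves $d_{\rm AI}$ unchanged.

Set
$$B=\frac{2}{(1-\sqrt c)^2},\qquad\mathcal K=[-\log B,\log B]^p,\qquad \mathcal G_0=\{B^{-1}I\preceq Y\preceq BI\}.$$
Whatever $\Sigma$ is, $Y$ has the spectrum of a white sample covariance matrix. We use the standard estimates
$$\mathbb P(\mathcal G_0^c)\le Ce^{-\gamma n},\qquad\mathbb E\|Y\|^r\le C^r\quad(1\le r\le5n),\qquad\mathbb E\|\log Y\|^4\le n^C.\tag{3}$$
The first two follow from the limits $(1\pm\sqrt c)^2$ of the extreme eigenvalues at $p=\lfloor cn\rfloor$ [16], interlacing, and Gaussian concentration of singular values. The third follows from $\lambda_{\min}(Y)\ge\det Y/\|Y\|^{p-1}$ and the Bartlett decomposition of $\det Y$.

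A *rule* is a measurable function $h=h(l_1,\dots,l_p)$ with values in $\mathcal K$. It need not be smooth.

### B. Estimating the error of a rule

For $\eta>0$, we regularize $\coth(t/2)$ by
$$\kappa(t)=\frac1{2\eta}\log\frac{\cosh(t+\eta)-\cos\eta}{\cosh(t-\eta)-\cos\eta}.$$
Put
$$\kappa_{ij}=\kappa(x_i-x_j),\qquad g_i=1+\frac1n\sum_j\kappa_{ij},\qquad \varphi_i=l_ie^{h_i}.$$
The number $l_i/g_i$ is a smoothed version of Stein's eigenvalue estimate [5], in the spirit of [9].

Given vectors $m_0,\dots,m_r\in\mathbb R^p$, define
$$T_r(m)_i=e^{h_i}g_i\,m_{r,i}+\frac1n\sum_j\frac{\kappa_{ij}}{l_i+l_j}\sum_{a=0}^{r-1}\big(\varphi_i\,m_{a+1,j}\,m_{r-1-a,i}-\varphi_j\,m_{a,j}\,m_{r-a,i}\big).\tag{4}$$
Let $\hat m_0=(1,\dots,1)$, and let $\hat m_{r+1}$ be $T_r(\hat m)$ with its entries clipped to $[0,B^{2r+2}]$. These vectors depend only on the sample eigenvalues.

**Theorem 1 (Moments of the relative error).** *Under Assumption 1, let $n^{-1/6}\le\eta\le1/2$ and $1\le r\le n$. For every $\Sigma\in\mathcal H_p^{++}$ and every rule $h$,*
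$$\Big(\frac1p\,\mathbb E\,\|\hat m_r-\operatorname{diag}(X_h^r)\|^2\Big)^{1/2}\le\Big(C\log\frac1\eta\Big)^r\sqrt\eta .$$

*Proof.* See Section IV-C and Appendices A to C. ∎

### C. Main theorem

Choose
$$\eta=n^{-1/6},\qquad R=\Big\lceil\frac{\log n}{50\log\log n}\Big\rceil,\qquad M=1+2\log B,$$
and approximate the logarithm by the polynomial
$$P(t)=2\log B-\sum_{r=1}^R\frac1r\Big(1-\frac t{B^2}\Big)^r.$$
For a polynomial $F(t)=\sum_rf_rt^r$, write $\langle F\rangle_h=\sum_rf_r\hat m_r$, with the $\hat m_r$ computed for the rule $h$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and iterate
$$h^{(0)}=0,\qquad h^{(s+1)}=\Pi\big(h^{(s)}-M^{-1}\langle P\rangle_{h^{(s)}}\big).$$
With $\hat h=h^{(R)}$, the estimator and its estimated loss are
$$\hat\Sigma=\Sigma_{\hat h},\qquad\hat D=\sum_i\big(\langle P^2\rangle_{\hat h}\big)_i.$$
Computing $\hat h$ and $\hat D$ from the sample eigenvalues takes $O(p^2\log^3n)$ operations.

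**Theorem 2 (Uniform oracle inequality).** *Under Assumption 1, there are $C,\gamma>0$, depending only on $c$, such that with $\varepsilon_n=n^{-\gamma/\log\log n}$, every $\Sigma\in\mathcal H_p^{++}$ satisfies*
$$\mathbb E\Big[d^2_{\rm AI}(\Sigma,\hat\Sigma)-\min_{h\in\mathbb R^p}d^2_{\rm AI}(\Sigma,\Sigma_h)\Big]\le Cp\,\varepsilon_n,\qquad \mathbb E\big|\hat D-d^2_{\rm AI}(\Sigma,\hat\Sigma)\big|\le Cp\,\varepsilon_n.$$

*Proof.* For a random vector $V$, put $\|V\|_0^2=\mathbb E[1_{\mathcal G_0}\|V\|^2/p]$. On $\mathcal G_0$ and for $h\in\mathcal K$, the spectrum of $X_h$ lies in $[B^{-2},B^2]$. On this interval, $|P-\log|$ and $|P^2-\log^2|$ are at most $Ce^{-\gamma R}$. The absolute values of the coefficients of $P$ and $P^2$ sum to at most $C^R$. Theorem 1 thus gives, for every rule $h$,
$$\|\langle P\rangle_h-\nabla\Phi(h)\|_0+\|\langle P^2\rangle_h-\operatorname{diag}(\log^2X_h)\|_0\le Ce^{-\gamma R}+(C\log n)^{2R}n^{-1/12}.\tag{5}$$
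As $(C\log n)^{2R}=n^{1/25+o(1)}$, the right side is at most $C\varepsilon_n$.

By Lemma 1, on $\mathcal G_0$ we have $h^\circ\in\mathcal K$, and $I\preceq\nabla^2\Phi\preceq MI$ on $\mathcal K$. Therefore
$$\mathcal F(h)=\Pi\big(h-M^{-1}\nabla\Phi(h)\big)\tag{6}$$
is a contraction of $\mathcal K$ with ratio $1-1/M$ and fixed point $h^\circ$. Each iterate $h^{(s)}$ is a rule, so (5) applies to it and gives
$$\|h^{(s+1)}-h^\circ\|_0\le(1-1/M)\,\|h^{(s)}-h^\circ\|_0+C\varepsilon_n.$$
After $R$ steps, and after decreasing $\gamma$ if needed, $\|\hat h-h^\circ\|_0\le C\varepsilon_n$. On $\mathcal G_0$, the first claim follows from $2\Phi(\hat h)-2\Phi(h^\circ)\le M\|\hat h-h^\circ\|^2$. The second follows from (5).

Outside $\mathcal G_0$, use $d^2_{\rm AI}(\Sigma,\hat\Sigma)\le p(\|\log Y\|+\log B)^2$ and $|\hat D|\le pC^R$. By (3) and the Cauchy-Schwarz inequality, the contribution of this event is exponentially small. ∎

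The next corollary is the counterpart of a Bayesian Cramér-Rao bound. It is an average over the sample spectrum, and it is attained.

**Corollary 1 (Intrinsic Bayes risk).** *Under Assumptions 1 and 2,*
$$|\mathcal B(\pi)-\mathbb E\hat D|\le Cp\,\varepsilon_n,\qquad \mathbb E\,d^2_{\rm AI}(\Sigma^\pi,\hat\Sigma)\le\mathbb E\,d^2_{\rm AI}(\Sigma,\hat\Sigma)-\mathcal B(\pi)\le Cp\,\varepsilon_n.$$

*Proof.* By (2), $\mathcal B(\pi)$ lies between the average risks of the oracle and of $\hat\Sigma$. Integrate Theorem 2 over the prior, and use (1). ∎

In particular, to this accuracy, the posterior barycenter can be computed without knowing the prior.

**Corollary 2 (Adaptive minimaxity).** *Under Assumption 1, every nonempty rotation-invariant set $\Theta\subset\mathcal H_p^{++}$ satisfies*
$$\sup_{\Sigma\in\Theta}\mathbb E\,d^2_{\rm AI}(\Sigma,\hat\Sigma)\le\inf_{\tilde\Sigma}\sup_{\Sigma\in\Theta}\mathbb E\,d^2_{\rm AI}(\Sigma,\tilde\Sigma)+Cp\,\varepsilon_n.$$

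*Proof.* Given $\Sigma\in\Theta$, apply Corollary 1 to the uniform prior on its orbit. The risk of $\hat\Sigma$ is constant on this orbit, and the Bayes risk is at most the minimax risk over $\Theta$. ∎

**Remark 1.** The error $p\,\varepsilon_n$ should be compared with $p^2/n$, the order of the risk of $S$. The results are thus informative when $p$ is comparable to $n$. The values of $\eta$ and $R$ serve the proof, and we make no claim about numerical accuracy at moderate sizes.

## IV. The limiting Bayes risk

### A. General rotation-invariant priors

**Assumption 3.** As $n\to\infty$, $p/n\to\tau\in(0,1)$. The empirical spectral distribution of $\Sigma$ converges weakly in probability to a deterministic law with compact support in $(0,\infty)$.

The empirical spectral distribution of $S$ then converges weakly in probability to the law $\mu$ given by the Marchenko-Pastur equation [17]. This law has compact support in $(0,\infty)$ and a continuous density [18]. Hence the Hilbert transform
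$$H[f](l)=\tau\;\mathrm{p.v.}\!\int\frac{f(l')}{l-l'}\,\mu(dl')$$
is bounded on $L^2(\mu)$. A *shrinker* is a positive function $\varphi$ with $\log\varphi\in L^\infty(\mu)$. Uniqueness below is meant up to $\mu$-null sets.

**Theorem 3 (Limiting risk and optimal shrinker).** *Consider Gaussian data under Assumptions 2 and 3.*

*(i) For every shrinker $\varphi$, there is a unique measurable family of probability measures $\rho_l^\varphi$, supported in a common compact subset of $(0,\infty)$, whose transform $q(l)=\int(1+t\lambda)^{-1}\rho_l^\varphi(d\lambda)$ satisfies, for all $t>0$,*
$$(1-q)\big(1-t\,H[\varphi q]\big)=t\,\varphi\,q\,\Big(\frac{1-\tau}l+H[1+q]\Big).\tag{7}$$

*(ii) There is a unique shrinker $\varphi_*$ such that $\int\log\lambda\;\rho_l^{\varphi_*}(d\lambda)=0$ for $\mu$-almost every $l$.*

*(iii) The Bayes risk satisfies*
$$\lim_{n\to\infty}\frac{\mathcal B(\pi)}p=\iint\log^2\lambda\;\rho_l^{\varphi_*}(d\lambda)\,\mu(dl).$$

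*Proof.* See Appendix D. ∎

The measure $\rho_l^\varphi$ is the limiting spectral measure of the relative error of $\varphi(S)$, seen from a sample eigenvector with eigenvalue $l$. The proof also identifies $\varphi_*$ as the limit of the oracle. The term of order $t$ in (7) reads
$$\int\lambda\,\rho_l^\varphi(d\lambda)=\varphi(l)\Big(\frac{1-\tau}l+2H[1](l)\Big).\tag{8}$$
The last factor is the Ledoit-Péché limit of $u_i^H\Sigma^{-1}u_i$, where $u_i$ is the sample eigenvector [6].

### B. The inverse Wishart prior

In the model of [1], the data are complex and $\Sigma\sim\mathcal{IW}((\nu-p)\Sigma_0,\nu)$, with $\nu>p$. After whitening, $\Sigma_0=I$. Put $N=n+\nu$ and $\Psi=(\nu-p)I+nS$. The MMSE estimator is $\Psi/(N-p)$, and the MAP estimator is $\Psi/(N+p)$.

**Corollary 3.** *In this model, let $p/n\to\tau\in(0,c)$ and $p/N\to\omega>0$. Let $a_\omega$ and $V_\omega$ be the mean and variance of $\log\lambda$ under the Marchenko-Pastur law of ratio $\omega$. The intrinsic risks divided by $p$ have the following limits.*

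| Estimator | Limit |
|---|---|
| $\Sigma^\pi$ and $\hat\Sigma$ | $V_\omega$ |
| MMSE | $V_\omega+(a_\omega-\log(1-\omega))^2$ |
| MAP | $V_\omega+(a_\omega-\log(1+\omega))^2$ |

*Both added terms are strictly positive.*

*Proof.* Given the data, $W=N^{-1}\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$ is a white sample covariance matrix with $N$ samples. By rotation invariance of $W$, the barycenter $\Sigma^\pi$ is a multiple of $\Psi$. The estimator $s\Psi/N$ has loss $\|\log W+(\log s)I\|_F^2$. The Marchenko-Pastur theorem and (3), applied to $W$, give the limit $V_\omega+(a_\omega+\log s)^2$, and give $V_\omega$ for the best $s$. Corollary 1 handles $\hat\Sigma$. Finally, the Marchenko-Pastur means of $\lambda$ and $1/\lambda$ are $1$ and $1/(1-\omega)$, so Jensen's inequality gives $\log(1-\omega)<a_\omega<0$. ∎

The efficiency observed in [1] for fixed $p$ therefore does not extend to this regime. The estimator $\hat\Sigma$, which does not use $\nu$, has a smaller limiting risk than both estimators that do.

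**Remark 2.** This model provides a check of (7) when $\lim\nu/p>1$. The estimator $\Psi/N$ corresponds to an affine $\varphi$ of slope $\omega/\tau$, for which (8) equals $1$ and $H[\varphi]=\varphi H[1]-\omega$. For $q$ constant in $l$, equation (7) becomes $(1-q)(1+\omega tq)=tq$. This is the Marchenko-Pastur equation for $W$.

### C. Proofs outline

We have $(X_h^{r+1})_{ii}=\sum_j(X_h)_{ij}(X_h^r)_{ji}$. We split this sum smoothly according to whether $|x_i-x_j|$ is larger or smaller than $\eta$.

For distant eigenvalues, we integrate by parts over $\mathcal U_p$, which produces the double sum in (4). This is a Schwinger-Dyson identity [19], and related recursions for mixed traces occur in two-matrix models [20]. The identity holds conditionally on the sample eigenvalues, which is why arbitrary data-dependent rules are allowed.

For close eigenvalues, we show that the corresponding band of $Y$ is nearly the diagonal matrix $(g_i)$. As in work on eigenstate thermalization [21], we control it by a trace containing two resolvents. Its expectation can be computed by integration by parts. The one term that would require regularity of the spectrum has a favorable sign after integration, by a form of the Córdoba-Córdoba inequality [23]. This makes the estimate uniform in $\Sigma$.

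## V. Conclusion

For Gaussian data with $p\le cn$ and $c<1$, one explicit estimator attains the intrinsic Bayes risk of every rotation-invariant prior up to $o(p)$. The risk can be estimated from the sample spectrum, and under Assumption 3 its limit is given by Theorem 3. The proofs use Gaussianity and $p<n$. The singular case, elliptical data, and the optimal rate in Theorem 2 are not settled here.

## Appendix A. Preliminary identities and estimates

In Appendices A to C, Assumption 1 holds, $\Sigma$ is fixed, and $n^{-1/6}\le\eta\le1/2$. For a rule $h$ we write $X=X_h$. We set
$$\theta_{ij}=\tanh\frac{x_i-x_j}2=\frac{l_i-l_j}{l_i+l_j}.$$

### A. Two integrations by parts

Choose the order of the eigenvalues and the phases of the eigenvectors uniformly at random. The Wishart density shows that, with respect to Lebesgue measure times Haar measure, $(x,U)$ has density proportional to
$$\prod_ie^{\beta nx_i/2}\;\prod_{i<j}\Big|\sinh\frac{x_i-x_j}2\Big|^\beta\;e^{-\frac{\beta n}2\operatorname{Tr}Y}.\tag{9}$$

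*Radial identity.* Write $\partial_i=\partial/\partial x_i$, so that $\partial_iY_{ii}=\partial_i\operatorname{Tr}Y=Y_{ii}$. The logarithmic derivative of (9) is $-\frac{\beta n}2s_i$, where
$$s_i=Y_{ii}-1-\frac1n\sum_{j\ne i}\frac1{\theta_{ij}}.$$
The density is locally Lipschitz. For fixed $\Sigma$, it decays at least exponentially at infinity, even after multiplication by $1/|\theta_{ij}|$ and by any power of $\|Y\|$. Hence
$$\mathbb E[s_i\phi]=\frac2{\beta n}\,\mathbb E[\partial_i\phi]\tag{10}$$
for every smooth $\phi$ such that $\phi$ and $\partial_i\phi$ are bounded by a polynomial in $\|Y\|$.

*Angular identity.* Condition on $x$, which fixes $h$. Along $U\mapsto Ue^{\epsilon\Omega}$, the matrix $A=U^H\Sigma^{-1}U$ has derivative $A\Omega-\Omega A$. For $i\ne j$, take
$$\Omega=\frac{\sqrt{\varphi_i\varphi_j}}{l_i+l_j}\big(E_{ji}-(2-\beta)E_{ij}\big).$$
This matrix is skew-symmetric when $\beta=1$, and is a complex linear combination of skew-Hermitian matrices when $\beta=2$. Let $\mathcal D_{ij}$ be the corresponding derivation. Since $X_{ab}=\sqrt{\varphi_a\varphi_b}\,A_{ab}$ and $\operatorname{Tr}Y=\operatorname{Tr}(LA)$,
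$$\mathcal D_{ij}X=\Delta+(2-\beta)\Delta^T,\qquad\Delta=\frac{\varphi_iXE_{ji}-\varphi_jE_{ji}X}{l_i+l_j},\qquad\mathcal D_{ij}\operatorname{Tr}Y=\frac2\beta\,\theta_{ij}X_{ij}.\tag{11}$$
In particular $\|\mathcal D_{ij}X\|\le2B\|X\|$. Invariance of Haar measure gives, for every polynomial $\phi$ in the entries of $X$,
$$\theta_{ij}\,\mathbb E[X_{ij}\phi\mid x]=\frac1n\,\mathbb E[\mathcal D_{ij}\phi\mid x].\tag{12}$$
Taking $h=0$ and $\phi=Y_{ji}$ yields
$$\mathbb E\big[|Y_{ij}|^2\mid x\big]=\frac1{2n}\,\mathbb E\Big[Y_{ii}+Y_{jj}+\frac{Y_{jj}-Y_{ii}}{\theta_{ij}}\;\Big|\;x\Big].\tag{13}$$

### B. The kernels

Write $\coth\frac{t+\mathrm i\eta}2=k(t)-\mathrm i\,v(t)$, that is,
$$k(t)=\frac{\sinh t}{\cosh t-\cos\eta},\qquad v(t)=\frac{\sin\eta}{\cosh t-\cos\eta}.$$
Direct computation gives
$$|k|\le\frac C\eta,\qquad v\le\frac{C\eta}{\eta^2+t^2},\qquad v'=-kv,\qquad|k'|\le\frac v{\sin\eta}.\tag{14}$$
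Also $v\ge1/(C\eta)$ on $[-\eta,\eta]$. By (14), $C^{-1}v(t)\le v(t+s)\le Cv(t)$ for $|s|\le\eta$.

The value $\kappa(t)$ is the mean of $k$ over $[t-\eta,t+\eta]$, so $|\kappa-k|\le Cv$. With $\theta=\tanh(t/2)$, one has $1-k\theta=v\tan(\eta/2)\le1$ and $v\theta^2\le\eta$. Consequently,
$$(1-\kappa\theta)^2\le C\eta v\le C,\qquad|\kappa|\le\frac C{\max(\eta,|\theta|)}.\tag{15}$$

### C. Density of the sample log-eigenvalues

The following is a scale-free version of a standard eigenvalue counting argument; see [22].

**Lemma 2.** *There is an event $\mathcal G\subset\mathcal G_0$, not depending on $\eta$, with $\mathbb P(\mathcal G^c)\le Ce^{-\gamma\sqrt n}$, on which*
$$\sup_u\frac1n\sum_jv(u-x_j)\le C,\qquad\max_i\frac1n\sum_j|\kappa_{ij}|\le C\log\frac1\eta.$$

*Proof.* Let $S^\alpha=S-\mathbf y_\alpha\mathbf y_\alpha^H/n$, with ordered eigenvalues $l_a^\alpha>0$ and eigenvectors $u_a^\alpha$. Put $\xi_a^\alpha=(u_a^\alpha)^H\mathbf y_\alpha/\sqrt{l_a^\alpha}$. Given $S^\alpha$, the vector $\xi^\alpha$ is centered Gaussian. Its covariance is at least $B^{-1}I$ whenever $S^\alpha\preceq B\Sigma$, which is the case on $\mathcal G_0$.

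Let $\mathcal G$ be the part of $\mathcal G_0$ on which $\sum_{a\in J}|\xi_a^\alpha|^2\ge|J|/(2B)$ for every $\alpha$ and every set $J$ of at least $\sqrt n$ consecutive indices. A chi-square tail bound and a union bound give its probability.

Work on $\mathcal G$, and suppose that $[u,u+\eta]$ contains $m\ge\sqrt n+1$ of the $x_j$. Set $z=e^{u+\mathrm i\eta}$, so that $\operatorname{Im}\frac l{l-z}=\frac12v(u-\log l)$. The Sherman-Morrison formula gives
$$\sum_j\frac{l_j}{l_j-z}=\sum_\alpha\frac{w_\alpha}{1+w_\alpha},\qquad w_\alpha=\frac1n\sum_a\frac{l_a^\alpha}{l_a^\alpha-z}\,|\xi_a^\alpha|^2.$$
By interlacing, the interval contains at least $m-1$ consecutive values $\log l_a^\alpha$. Thus $\operatorname{Im}w_\alpha\ge m/(Cn\eta)$. Since $\operatorname{Im}\frac w{1+w}\le1/\operatorname{Im}w$, taking imaginary parts yields $m/(C\eta)\le Cn^2\eta/m$.

So every interval of length $\eta$ contains at most $Cn\eta$ of the $x_j$, the case $m<\sqrt n+1$ being immediate. Summing (14) and (15) over such intervals, and using $|\kappa(t)|\le C$ for $|t|\ge1$, proves the lemma. ∎

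## Appendix B. Close eigenvalues

**Lemma 3.** *Let*
$$N_i=(Y_{ii}-g_i)^2+\sum_{j\ne i}(1-\kappa_{ij}\theta_{ij})^2|Y_{ij}|^2.$$
*Then $\mathbb E\sum_iN_i\le C\eta p$.*

*Proof.* For $u\in\mathbb R$, put $v_i=v(u-x_i)$, $k_i=k(u-x_i)$, and
$$\sigma=\frac1n\sum_iv_i,\qquad G=1+\frac1n\sum_ik_i,\qquad e_i=Y_{ii}-G.$$
Primes denote derivatives in $u$. Consider
$$Q(u)=\sum_iv_i^2e_i^2+\sum_{i\ne j}v_iv_j|Y_{ij}|^2.$$

*Step 1: reduction to $Q$.* In $\int Q\,du$, restrict each term with first index $i$ to $|u-x_i|\le\eta$. On this interval, $v_i\ge1/(C\eta)$ and $v_j\ge v(x_i-x_j)/C$, and the mean of $G$ is $g_i$. Jensen's inequality and (15) give
$$\sum_iN_i\le C\eta\int Q\,du.$$
It remains to prove $\int\mathbb EQ\,du\le Cp$.

*Step 2: computation of $\mathbb EQ$.* By (13) and the antisymmetry of $\theta_{ij}$,
$$\mathbb EQ=\mathbb E\Big[\frac1n\sum_{i\ne j}v_iv_jY_{ii}+\sum_iv_ie_i\Big(v_ie_i-\frac1n\sum_{j\ne i}\frac{v_j}{\theta_{ij}}\Big)\Big].\tag{16}$$
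The first sum is at most $n\sigma^2\|Y\|$.

For $f_i=k_i-\mathrm iv_i$, the addition formula for $\coth$ reads $(f_i-f_j)/\theta_{ij}=f_if_j-1$. Its imaginary part gives
$$\frac{v_i-v_j}{\theta_{ij}}=v_ik_j+k_iv_j.\tag{17}$$
Since $e_i=s_i+\frac1n\sum_{j\ne i}\theta_{ij}^{-1}-(G-1)$, the inner parenthesis in (16) equals
$$v_is_i+k_i\big(\sigma-2v_i/n\big).$$
Symmetrizing with (17) also gives, for every $u$,
$$\sum_iv_is_i=\sum_iv_ie_i+\frac1n\sum_iv_ik_i.$$
We differentiate this identity in $u$, using $v_i'=-v_ik_i$:
$$\sum_iv_ik_ie_i=\sum_iv_ik_is_i-n\sigma G'+\frac1n\sum_i(v_ik_i)'.$$
Substitution into (16) yields
$$\mathbb EQ\le n\,\mathbb E\big[\sigma^2(\|Y\|-G')\big]+\mathbb E\sum_is_i\big(v_i^2e_i+\sigma v_ik_i\big)+\frac1n\,\mathbb E\sum_i\big(\sigma(v_ik_i)'-2v_i^2k_ie_i\big).$$
Apply (10) to the middle term. By (14), both $\partial_i(v_i^2e_i+\sigma v_ik_i)$ and the last summand are at most $C\eta^{-3}v_i(1+\|Y\|)$ in absolute value. Therefore
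$$\mathbb EQ\le n\,\mathbb E[\sigma^2\|Y\|]-n\,\mathbb E[\sigma^2G']+C\eta^{-3}\,\mathbb E[\sigma(1+\|Y\|)].\tag{18}$$

*Step 3: the sign of the derivative term.* The function $G-\mathrm i\sigma$ is holomorphic in $u+\mathrm i\eta$ for $0<\eta<2\pi$, so $G'=-\partial_\eta\sigma$. Put $J(\eta)=\int\sigma^3du$. Then
$$-\int\sigma^2G'\,du=\frac13\,\frac{dJ}{d\eta}.$$
For $0<\eta\le\pi$, the function $\sigma$ is nonnegative and harmonic. It decays exponentially in $u$, together with its derivatives. Hence
$$\frac{d^2J}{d\eta^2}=\int6\sigma|\nabla\sigma|^2du\ge0.$$
Since $\sigma$ vanishes at $\eta=\pi$, so does $dJ/d\eta$. Thus $dJ/d\eta\le0$ on $(0,\pi]$, and the second term of (18) has a nonpositive integral.

*Step 4: conclusion.* We have $\int\sigma\,du\le Cp/n$. Moreover $\sup_u\sigma\le C$ on $\mathcal G$, and $\sup_u\sigma\le C/\eta$ always. Integrating (18) and using (3),
$$\int\mathbb EQ\,du\le Cp\;\mathbb E\big[\|Y\|\sup_u\sigma\big]+C\eta^{-3}\frac pn\le Cp.\qquad∎$$

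## Appendix C. Proof of Theorem 1

Put $m_r=\operatorname{diag}(X^r)$ and $\|V\|_*^2=\mathbb E[1_{\mathcal G}\|V\|^2/p]$.

**Lemma 4.** *For every rule and every $0\le r<n$,*
$$\|m_{r+1}-T_r(m)\|_*\le C^{r+1}\sqrt\eta.$$

*Proof.* Let $Z=X^r$, and decompose
$$m_{r+1,i}=\sum_j(1-\kappa_{ij}\theta_{ij})X_{ij}Z_{ji}+\frac1n\sum_{j\ne i}\kappa_{ij}\,\mathcal D_{ij}Z_{ji}+\zeta_i,\tag{19}$$
where
$$\zeta_i=\sum_{j\ne i}\kappa_{ij}\Big(\theta_{ij}X_{ij}Z_{ji}-\frac1n\mathcal D_{ij}Z_{ji}\Big).$$

*First term.* By the Cauchy-Schwarz inequality, it differs from $e^{h_i}g_im_{r,i}$ by at most $B\|X\|^r\sqrt{N_i}$. On $\mathcal G$ we have $\|X\|\le B^2$, so Lemma 3 gives the required bound.

*Second term.* We have $\mathcal D_{ij}Z=\sum_{a=0}^{r-1}X^a(\mathcal D_{ij}X)X^{r-1-a}$. The part $\Delta$ of (11) contributes
$$(X^a\Delta X^{r-1-a})_{ji}=\frac{\varphi_i\,m_{a+1,j}\,m_{r-1-a,i}-\varphi_j\,m_{a,j}\,m_{r-a,i}}{l_i+l_j}.$$
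Since $\kappa_{ii}=0$, this gives exactly the double sum in (4).

In the real case, $\Delta^T$ contributes $2r$ products of the form $(X^b)_{ji}(X^{r-b})_{ji}$, with coefficients bounded by $B$. The absolute values of such a product sum over $j$ to at most $\|X\|^r$. Their total contribution to (19) is therefore at most $Cr\|X\|^r/(n\eta)$.

*Third term.* For fixed $x$, the quantity $\zeta_i$ is a polynomial $\mathcal Z(X)$ with real coefficients, and $\bar\zeta_i=\mathcal Z(X^T)$. Applying (12) with $\phi=Z_{ji}\bar\zeta_i$ gives
$$\mathbb E\big[|\zeta_i|^2\mid x\big]=\frac1n\sum_{j\ne i}\kappa_{ij}\,\mathbb E\big[Z_{ji}\,\mathcal D_{ij}\bar\zeta_i\mid x\big].$$
By (11), (15) and the Cauchy-Schwarz inequality, every complex matrix $X'$ satisfies
$$|\mathcal Z(X')|\le C^{r+1}\eta^{-1}(1+\|X'\|)^{r+1}.$$
Cauchy's estimate for $s\mapsto\mathcal Z((X+s\,\mathcal D_{ij}X)^T)$ on the unit disc then gives
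$$|\mathcal D_{ij}\bar\zeta_i|\le C^{r+1}\eta^{-1}(1+\|X\|)^{r+1}.$$
Finally, $\sum_j|Z_{ji}|\le\sqrt p\,\|X\|^r$. With (3) and $\eta\ge n^{-1/6}$, we obtain
$$\mathbb E|\zeta_i|^2\le C^{r+1}\eta^{-2}n^{-1/2}\le C^{r+1}\eta.\qquad∎$$

We now prove Theorem 1. On $\mathcal G$, the entries of both $m_a$ and $\hat m_a$ lie in $[0,B^{2a}]$, so clipping can only decrease the error. By Lemma 2, the symmetric matrix $(|\kappa_{ij}|/n)$ has norm at most $C\log(1/\eta)$ on both $\ell^\infty$ and $\ell^2$. The same bound holds for $|g_i|$. Also, $\varphi_i/(l_i+l_j)\le B$.

Writing $\delta_r=\|\hat m_r-m_r\|_*$, we deduce from (4) and Lemma 4 that
$$\delta_{r+1}\le C^{r+1}\sqrt\eta+C\log\frac1\eta\;\sum_{a=0}^rB^{2(r-a)}\delta_a,\qquad\delta_0=0.$$
By induction, $\delta_r\le(C\log\frac1\eta)^r\sqrt\eta$ with a larger constant. By (3), the event $\mathcal G^c$ contributes at most $C^r\,\mathbb P(\mathcal G^c)^{1/2}\le C^r\eta$ to the mean squared error. ∎

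## Appendix D. Proof of Theorem 3

Fix $c\in(\tau,1)$. Taking $c$ close to $1$ makes $B$ as large as needed. Expectations, including the one in $\|\cdot\|_*$, now also run over the prior. The previous estimates remain valid because they are uniform in $\Sigma$.

For random vectors $V=V^{(n)}$ and $f\in L^2(\mu)$, write $V\rightsquigarrow f$ if, for every $\epsilon>0$, there is a bounded continuous $f_\epsilon$ with
$$\|f-f_\epsilon\|_{L^2(\mu)}\le\epsilon,\qquad\limsup_n\|V-(f_\epsilon(l_i))_i\|_*\le\epsilon.$$
Weak convergence of the sample spectrum gives the following properties.

- The relation is linear, and it implies $\|V\|_*\to\|f\|_{L^2(\mu)}$.
- It commutes with entrywise Lipschitz maps. In particular, it preserves inequalities that hold on $\mathcal G$, and products of vectors bounded on $\mathcal G$.
- For a bounded continuous kernel $K$, it takes $\frac1n\sum_jK(l_i,l_j)V_j$ to $\tau\int K(l,l')f(l')\mu(dl')$.

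Every measurable function $\mathsf h$ with $|\mathsf h|\le\log B$ is the limit of a sequence of rules. It suffices to use continuous approximants whose index grows slowly with $n$.

### A. Proof of (i)

Let $\varphi(l)=le^{\mathsf h(l)}$, and take rules $h\rightsquigarrow\mathsf h$. We show by induction that $m_r\rightsquigarrow\mathsf m_r$, where $0\le\mathsf m_r\le B^{2r}$, $\mathsf m_0=1$, and
$$\mathsf m_{r+1}=\varphi\Big(\frac{1-\tau}l+2H[1]\Big)\mathsf m_r+\sum_{a=0}^{r-1}\big(\varphi\,\mathsf m_{r-1-a}\,H[\mathsf m_{a+1}]-\mathsf m_{r-a}\,H[\varphi\,\mathsf m_a]\big).\tag{20}$$

Assume this up to order $r$. For fixed $\eta$, the kernels $\kappa_{ij}$, $\kappa_{ij}l_i/(l_i+l_j)$ and $\kappa_{ij}l_j/(l_i+l_j)$ are bounded and continuous. So $T_r(m)$ converges to its integral analogue.

Now let $\eta\to0$. The last two kernels equal $\kappa(1\pm\theta)/2$, and $\kappa\theta\to1$ boundedly off the diagonal by (15). The kernel $k$ is the conjugate Poisson kernel $2t/(t^2+\eta^2)$ plus a term that converges locally uniformly, and $\kappa$ is a local average of $k$. Hence convolution with $\kappa$, applied to a bounded compactly supported function, converges in $L^2_{\rm loc}$ to principal value convolution with $\coth(t/2)$. In the variable $l$, this limiting kernel is $(l+l')/(l-l')$.

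The integral analogue of (4) therefore converges in $L^2(\mu)$ to the right side of (20). Lemma 4, with $n\to\infty$ and then $\eta\to0$, gives $m_{r+1}\rightsquigarrow\mathsf m_{r+1}$. The bounds pass to the limit.

If a polynomial $F$ is nonnegative on $[B^{-2},B^2]$, then $\operatorname{diag}F(X)\ge0$ on $\mathcal G$. Pass to the limit for a countable dense family of such polynomials. By the Riesz representation theorem, for almost every $l$, the sequence $(\mathsf m_r(l))_r$ consists of the moments of a probability measure $\rho_l^\varphi$ on this interval. Polynomial approximation then gives
$$\operatorname{diag}F(X_h)\rightsquigarrow\int F\,d\rho_l^\varphi\tag{21}$$
for every continuous $F$ on $(0,\infty)$.

For small $t$, we have $q=\sum_r(-t)^r\mathsf m_r$. Multiplying (20) by $(-t)^r$ and summing gives
$$\frac{1-q}t=\varphi q\Big(\frac{1-\tau}l+2H[1]+H[q-1]\Big)+(1-q)\,H[\varphi q],$$
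which is (7). Both sides of (7) are analytic $L^2(\mu)$-valued functions of $t$ near $[0,\infty)$, so it holds for all $t>0$.

Conversely, expanding (7) at $t=0$ returns (20). This recursion determines all the moments, and hence the compactly supported measures.

### B. Proof of (ii) and (iii)

Put $\Gamma[\mathsf h](l)=\int\log\lambda\,\rho_l^\varphi(d\lambda)$, with $\varphi=le^{\mathsf h}$. By (21), $h\rightsquigarrow\mathsf h$ implies $\nabla\Phi(h)\rightsquigarrow\Gamma[\mathsf h]$.

The contraction property of (6) therefore passes to the limit. The map $\mathsf h\mapsto\Pi(\mathsf h-\Gamma[\mathsf h]/M)$, where $\Pi$ clips to $[-\log B,\log B]$, is a contraction of the closed subset $\{|\mathsf h|\le\log B\}$ of $L^2(\mu)$. Let $\mathsf h_*$ be its fixed point, and take rules $h\rightsquigarrow\mathsf h_*$. Then
$$\|h-h^\circ\|_*\le M\,\|h-\mathcal F(h)\|_*\longrightarrow0.$$
Thus $h^\circ\rightsquigarrow\mathsf h_*$. Since $\|\nabla\Phi(h)\|_*\le M\|h-h^\circ\|_*$, we also get $\Gamma[\mathsf h_*]=0$. Any two bounded zeros of $\Gamma$ are fixed points of the same contraction once $B$ is large enough, so they coincide. This proves (ii), with $\varphi_*=le^{\mathsf h_*}$.

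On $\mathcal G$, we have $0\le2\Phi(h)-2\Phi(h^\circ)\le M\|h-h^\circ\|^2$. The contribution of $\mathcal G^c$ to either risk is negligible by (3). Equation (21) with $F=\log^2$ then gives
$$\frac1p\,\mathbb E\,d^2_{\rm AI}(\Sigma,\Sigma_{h^\circ})\longrightarrow\iint\log^2\lambda\;\rho_l^{\varphi_*}(d\lambda)\,\mu(dl).$$
By (2) and Theorem 2, $\mathcal B(\pi)/p$ differs from the left side by at most $C\varepsilon_n$. This proves (iii). ∎
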